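# Small and Fast Rewritings of Ontological Queries with Polynomial Witnesses: A Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gottlob and Schwentick showed that ontological queries with polynomial chase witnesses have nonrecursive Datalog rewritings of polynomial size. Their rules have polynomially many variables, so evaluation may still take exponential time. We determine when a rewriting can be both small and of bounded width, which guarantees polynomial-time evaluation.

Consider any class of Boolean ontological queries with polynomial witnesses over data of bounded arity. On ordered databases, it has polynomial-time computable rewritings into bounded-width nonrecursive Datalog with negation if and only if two conditions hold. Its minimal witnesses have bounded treewidth, and some algorithm answers it with polynomial work, in parallel time polynomial in the query size $n$ and the logarithm of the database size. For recursively enumerable classes, the second condition implies the first unless FPT = W[1].

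Without order, width $O(\log n)$ suffices for the same classes, and this is optimal under the nonuniform Exponential Time Hypothesis. Without negation, exponential evaluation cost can be unavoidable for a class in NC, even with recursion, constants and order.

## 1 Introduction

### 1.1 Motivation

Query rewriting turns a query and an ontology into a program that an ordinary database system can run. For this to be useful, the program must be small and the system must be able to run it quickly.

Gottlob and Schwentick [13] met the first requirement. If the certain answers always have chase proofs of polynomial length (the *polynomial witness property*, PWP), then a nonrecursive Datalog program of polynomial size can guess and check such a proof, using two constants and inequality. The guess is made in one rule with polynomially many variables. They left open whether small rewritings lead to better algorithms.

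The usual guarantee of fast evaluation is bounded *width*, that is, a constant number of variables per rule. It cannot always be obtained efficiently, since answering tree-shaped queries over a fixed OWL 2 QL ontology can be NP-hard [5]. The right comparison is therefore with the best algorithm:

> If a class of ontological queries can be answered efficiently by some method, can it be answered efficiently by rewriting?

Bienvenu et al. [5] gave a positive answer for three OWL 2 QL classes, with a separate construction for each. In general there is reason for doubt. An algorithm can take more steps on larger inputs, whereas a rewriting is a fixed sequence of relational operations, chosen before the data are seen.

### 1.2 Main Results

An *ontological query* $Q=(S,\Sigma,q)$ consists of a data schema $S$, a set $\Sigma$ of tuple-generating dependencies (tgds), and a Boolean conjunctive query $q$. We write $D\models Q$ if the $S$-database $D$ and $\Sigma$ entail $q$. Throughout, $n$ is the size of $Q$ and $N$ is the number of elements of $D$.

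**Definition 1.** A class $\mathcal Q$ of ontological queries is *admissible* if there are a constant $a$ and a polynomial $\gamma$ such that, for every $Q\in\mathcal Q$:

- the predicates of $S$ have arity at most $a$;
- whenever $D\models Q$, some set of at most $\gamma(n)$ facts of $D$ already satisfies $Q$.

The second condition follows from the PWP. It also holds for linear tgds of any arity, where one fact per query atom suffices.

We call $\mathcal Q$ *parallel-tractable* if $D\models Q$ can be decided with work polynomial in $n+N$ and parallel time polynomial in $n+\log N$. This covers every class whose combined complexity is in NL, LOGCFL or NC, and it permits any polynomial-time preprocessing of the query. The *treewidth* of $Q$ is the largest treewidth of a disjunct in its minimal rewriting as a union of conjunctive queries. Section 2 makes both notions precise.

**Theorem 1.** *An admissible class has polynomial-time computable rewritings into nonrecursive Datalog with negation, of bounded width and over ordered databases, if and only if it is parallel-tractable and has bounded treewidth. If the class is recursively enumerable and* FPT ≠ W[1]*, the treewidth condition can be omitted.*

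Under these assumptions, rewriting into SQL views is thus a complete method. Whatever an efficient parallel algorithm achieves, a rewriting achieves with polynomial overhead.

### 1.3 Other Results

Theorem 1 uses negation and a linear order on the data values. SQL offers both, but rewriting systems traditionally use neither. We determine what each contributes. For admissible, parallel-tractable classes of bounded treewidth, the worst-case width of polynomial-size rewritings is as follows.

| Available means | Width | Source |
|---|---|---|
| Negation and order | $O(1)$ | Theorem 1 |
| Negation, no order | $O(\log n)$ | Theorem 2 |
| Negation, no order | $\Omega(\log n)$, under nonuniform ETH | Theorem 3 |
| Order, recursion and polynomially many constants, no negation | $n^{\Omega(1)}$ | Theorem 4 |

For tree-shaped queries under positive DL-Lite$_{\mathcal R}$ inclusions, neither the order nor a complexity assumption is needed. A class of such queries has polynomial-time computable bounded-width rewritings with negation exactly if it is parallel-tractable (Corollary 1).

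Our programs simulate machines, and their exponents are large. The results concern what rewriting can achieve in principle.

### 1.4 Structure of the Paper

Section 2 fixes the definitions. Section 3 proves Theorem 1. Section 4 removes the order and proves the two lower bounds. Section 5 discusses earlier work and the origin of our techniques.

## 2 Preliminaries and Assumptions

**Databases and queries.** A database $D$ is a finite set of facts together with a nonempty finite domain $\mathrm{dom}(D)$ containing their arguments. Elements that occur in no fact are allowed and do not affect ontological queries. Data predicates have positive arity. Tgds and conjunctive queries are constant-free and have nonempty bodies. They may use predicates outside $S$. The size $n\ge2$ of $Q$ is the length of its binary encoding. Logarithms are binary.

We write $A\to D$ if there is a homomorphism from $A$ to $D$. If $A\models Q$ and $A\to D$, then $D\models Q$. A *core* is a database all of whose endomorphisms are automorphisms. The treewidth of a database is that of its Gaifman graph.

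A *prime witness* of $Q$ is a core $A\models Q$ such that $A\to B$ holds for every $B\models Q$ with $B\to A$. The *treewidth of $Q$* is the maximum treewidth of its prime witnesses.

**Lemma 1.** *Let $Q$ belong to an admissible class.*

*(a) If $A$ is a prime witness, $B\models Q$ and $B\to A$, then $A$ is isomorphic to a subdatabase of $B$.*

*(b) Prime witnesses have at most $\gamma(n)$ facts and $a\gamma(n)$ elements.*

*(c) $D\models Q$ iff $A\to D$ for some prime witness $A$.*

**Proof.** In (a), the composition $A\to B\to A$ is an automorphism, so its first map is injective.

Call a database *small* if it has at most $\gamma(n)$ facts and no elements outside them. For (b), apply (a) to a small subdatabase of $A$ that satisfies $Q$.

For (c), let $D\models Q$. Up to isomorphism there are finitely many small $B\models Q$ with $B\to D$. Choose one that is minimal in the preorder $\to$. Its core is prime, because every database satisfying $Q$ contains a small one that does. The converse is closure under homomorphisms. ∎

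**Programs.** A *program* is a constant-free nonrecursive Datalog program with a nullary goal. Rule bodies may contain equalities and negated atoms, and variables range over $\mathrm{dom}(D)$. Over the active domain, such a program is a sequence of SQL view definitions.

The *width* of a program is the largest number of variables in a rule. Bottom-up evaluation of a program $P$ of width $w$ takes time polynomial in $|P|\cdot N^w$.

A *pure rewriting* of $Q$ is a program over $S$ that accepts exactly the databases $D\models Q$. An *ordered rewriting* may also use $<$, and must be correct for every $D$ and every linear order on $\mathrm{dom}(D)$.

We often define a predicate by a first-order formula over earlier predicates. Giving each subformula its own predicate yields a program of polynomial size, with no repeated variables in rule heads. Its width is the largest number of free variables of a subformula.

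**Parallel algorithms.** We use alternating Turing machines. The input tape holds $Q$ and $N$ in binary, and $\mathrm{dom}(D)=\{0,\dots,N-1\}$. To access $D$, the machine writes a fact on a work tape and halts in a *probe* state. A positive probe accepts iff the fact is in $D$, and a negative probe accepts iff it is not.

**Definition 2.** A class $\mathcal Q$ is *parallel-tractable* if such a machine decides $D\models Q$, for all $Q\in\mathcal Q$ and all $D$, in space $\kappa\log(n+N)$ and time $(n+\log N)^\kappa$, for some constant $\kappa$.

Alternating logarithmic space equals polynomial time [7], so these classes can be answered in polynomial time. Uniform NC equals alternating logarithmic space with polylogarithmic time [22], so every class of bounded data arity with combined complexity in NC is parallel-tractable.

## 3 Main Result

**Theorem 1.** *For every admissible class $\mathcal Q$, the following are equivalent.*

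*(i) There are a constant $w$ and a polynomial-time algorithm that maps each $Q\in\mathcal Q$ to an ordered rewriting of width at most $w$.*

*(ii) $\mathcal Q$ is parallel-tractable and has bounded treewidth.*

*Moreover, if $\mathcal Q$ is recursively enumerable and parallel-tractable, then it has bounded treewidth unless* FPT = W[1].

**Proof.** The idea for (ii) ⇒ (i) is to fix a polynomial $p=p(n)$ and treat two kinds of databases differently.

If $N\le2^p$, the parallel time of the algorithm is polynomial in $n$ alone. A polynomial number of views can then simulate it.

If $N\ge2^p$, a single database element can stand for any string of $p$ bits, and hence for an entire witness. The guess that occupies polynomially many variables in [13] then needs only one.

**Two tools.** The first tool runs a program on a database defined from the input. Suppose that to each $D$ we associate an ordered $S$-database $U$ and a surjection
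$$\nu:\{1,\dots,t\}\times\mathrm{dom}(D)^d\to\mathrm{dom}(U).$$
We call the numbers $1,\dots,t$ *tags*. A program $I$ *describes* $U$ if, for each $R\in S\cup\{=,<\}$ and all tags $i_1,\dots,i_r$, it has a predicate that holds of $(\bar b_1,\dots,\bar b_r)$ iff $R(\nu(i_1,\bar b_1),\dots,\nu(i_r,\bar b_r))$ holds in $U$.

**Lemma 2.** *Let $I$ describe $U$. Let $P$ be an ordered program of width $w$ with no repeated variables in rule heads. In time polynomial in $|I|$, $|P|$, $d$ and $t^w$, one can extend $I$ by rules of width at most $wd$ to a program that accepts $D$ iff $P$ accepts $U$. The new rules do not use $<$ and have no repeated head variables.*

*Proof.* Make a copy of each derived predicate for each tuple of tags. Copy each rule once for each assignment of tags to its variables, and replace every variable by $d$ variables. Use the predicates of $I$ for $S\cup\{=,<\}$. By induction along $P$, each copy holds of exactly those tuples whose $\nu$-images satisfy the original predicate in $U$. ∎

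The second tool lets a program compute with the positions of elements. We identify an ordered domain with $\{0,\dots,N-1\}$. An element is *low* if it is less than $2^p$, and we then read it as a string of $p$ bits.

**Lemma 3.** *Fix $r$ and a polynomial-time decidable relation $\rho(Q,u_1,\dots,u_r)$ on strings. In time polynomial in $n+p$, one can construct an ordered program of width $\max(r,3)$ that defines the tuples of low elements satisfying $\rho(Q,\cdot)$.*

*Proof.* Put
$$
\begin{aligned}
J_0(x,y)&:=x<y\wedge\neg\exists z\,(x<z\wedge z<y),\\
J_{j+1}(x,y)&:=\exists z\,(J_j(x,z)\wedge J_j(z,y)),\\
\mathit{Low}(x)&:=\neg\exists y\,J_p(y,x).
\end{aligned}
$$
Then $J_j(x,y)$ says that $y=x+2^j$. Let $M_p(x,y):=\mathit{Low}(x)\wedge x=y$, and for $j=p-1,\dots,0$ let
$$
\begin{aligned}
\mathit{Bit}_j(x)&:=\exists z\,(M_{j+1}(x,z)\wedge\exists y\,J_j(y,z)),\\
M_j(x,y)&:=\exists z\,(M_{j+1}(x,z)\wedge J_j(y,z))\ \vee\ (M_{j+1}(x,y)\wedge\neg\mathit{Bit}_j(x)).
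\end{aligned}
$$
For low $x$, downward induction shows that $M_j(x,y)$ says $y=x\bmod2^j$, and that $\mathit{Bit}_j(x)$ gives bit $j$ of $x$.

Now compute a Boolean circuit for $\rho(Q,\cdot)$ on $rp$ input bits. Give each gate a predicate in $x_1,\dots,x_r$, defined from the predicates of its inputs. Input gates use the atoms $\mathit{Bit}_j(x_i)$. Finally, restrict all arguments to low elements. ∎

**Notation and conventions.** Assume (ii). Let $k$ bound the treewidth, and let $\mathcal M$ be the machine of Definition 2.

It suffices to build a program that is correct when $N\ge n$. Indeed, appending $n$ isolated elements to $D$ does not change the answer. The padded database is described with $n+1$ tags and $d=1$: the first tag names the old elements, and each other tag names one new element. As $w$ will be constant, Lemma 2 adds only polynomial overhead.

A *plan* is a sentence built from $S$-atoms by binary conjunction and existential quantification. It may use only the variables $x_0,\dots,x_k$, and has at most $L=(a+2)\gamma(n)$ subformula occurrences. Renaming the bound variables of a plan $\varphi$ apart and reading its atoms as facts gives a database $B_\varphi$. We have $D\models\varphi$ iff $B_\varphi\to D$.

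Every prime witness is isomorphic to some $B_\varphi$, by the construction of [17]. Root a tree decomposition of width at most $k$, quantify each element at its topmost bag, and put each fact at one bag containing it. Variable names are reused once their elements have left the current bag. By Lemma 1(b), this takes at most $\gamma(n)$ atoms, $\gamma(n)$ conjunctions and $a\gamma(n)$ quantifiers.

*Example 1.* For $k=1$, a directed path with three edges has the plan
$$\exists x_0\exists x_1\,\bigl(R(x_0,x_1)\wedge\exists x_0\,(R(x_1,x_0)\wedge\exists x_1\,R(x_0,x_1))\bigr).$$

We write a plan as a list of *instructions*, one per subformula occurrence, with children before parents. An instruction is an atom, the conjunction of two earlier entries, or the quantification of some $x_j$ in an earlier entry. Since $a$ and $k$ are constants, there are polynomially many possible instructions. Choose the polynomial $p$ so that every plan has an efficiently decodable code of exactly $p$ bits.

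**The program for large databases.** Lemma 3 provides the following predicates on low elements $z$:

- $\mathit{Good}(z)$: $z$ codes a plan $\varphi$ with $B_\varphi\models Q$;
- $\mathit{Is}_{s,\iota}(z)$: $z$ codes a plan whose $s$-th instruction is $\iota$;
- $\mathit{Last}_s(z)$: $z$ codes a plan with exactly $s$ instructions.

The test $B_\varphi\models Q$ takes polynomial time because $\mathcal Q$ is parallel-tractable.

Let $\bar x=(x_0,\dots,x_k)$. For each $s\le L$ and each instruction $\iota$ that refers only to entries before $s$, add the rule that matches the form of $\iota$:
$$
\begin{aligned}
H_s(z,\bar x)&\leftarrow\mathit{Is}_{s,\iota}(z),\ R(x_{j_1},\dots,x_{j_r}),\\
H_s(z,\bar x)&\leftarrow\mathit{Is}_{s,\iota}(z),\ H_{s'}(z,\bar x),\ H_{s''}(z,\bar x),\\
H_s(z,\bar x)&\leftarrow\mathit{Is}_{s,\iota}(z),\ H_{s'}(z,x_0,\dots,x_{j-1},y,x_{j+1},\dots,x_k).
\end{aligned}
$$
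By induction on $s$, the atom $H_s(z,\bar x)$ holds iff $\bar x$ satisfies the $s$-th subformula of the plan coded by $z$. For each $s$, add
$$\mathit{Large}\leftarrow\mathit{Good}(z),\ \mathit{Last}_s(z),\ H_s(z,\bar x).$$

If *Large* holds, then some $B_\varphi\models Q$ maps to $D$, so $D\models Q$. If $N\ge2^p$, every plan is coded by an element, and Lemma 1(c) gives the converse.

**The program for small databases.** Suppose $n\le N\le2^p$. All elements are then low. A configuration of $\mathcal M$ has $O(\log N)$ bits. Writing its code in base $N$ represents it by a tuple $\bar y$ of constant length.

Lemma 3 provides predicates $\mathit{Init}$, $\mathit{Yes}$, $\mathit{Ex}$ and $\mathit{All}$ for the initial, accepting, existential and universal configurations. It also provides the transition relation $\mathit{Step}$, and predicates $\mathit{Probe}^\pm_R(\bar y,\bar x)$ saying that $\bar y$ is a positive or negative probe of $R(\bar x)$. These relations depend on $N$. To supply it, we take the greatest element as an extra argument and quantify it away. Define
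$$
\begin{aligned}
\mathit{Acc}_0(\bar y):={}&\mathit{Yes}(\bar y)\vee\bigvee_{R\in S}\exists\bar x\,\bigl[(\mathit{Probe}^+_R(\bar y,\bar x)\wedge R(\bar x))\vee(\mathit{Probe}^-_R(\bar y,\bar x)\wedge\neg R(\bar x))\bigr],\\
\mathit{Acc}_{s+1}(\bar y):={}&\mathit{Acc}_0(\bar y)\vee\bigl[\mathit{Ex}(\bar y)\wedge\exists\bar y'\,(\mathit{Step}(\bar y,\bar y')\wedge\mathit{Acc}_s(\bar y'))\bigr]\\
&\vee\bigl[\mathit{All}(\bar y)\wedge\forall\bar y'\,(\mathit{Step}(\bar y,\bar y')\to\mathit{Acc}_s(\bar y'))\bigr].
\end{aligned}
$$
For reachable configurations, $\mathit{Acc}_s$ expresses acceptance within $s$ steps. Since $\log N\le p$, the machine halts within $T=(n+p)^\kappa$ steps. Hence
$$\mathit{Small}:=\forall x\,\mathit{Low}(x)\wedge\exists\bar y\,(\mathit{Init}(\bar y)\wedge\mathit{Acc}_T(\bar y))$$
is equivalent to $D\models Q$ when $n\le N\le2^p$, and is false when $N>2^p$.

The goal is $\mathit{Small}\vee\mathit{Large}$. The program is computable in polynomial time, and its width depends only on $\mathcal M$, $a$ and $k$. This proves (i).

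**From a rewriting to a parallel algorithm.** Assume (i), and let $P$ be the rewriting of $Q$. An alternating machine evaluates $P$ from the goal downwards. It stores a pointer to a literal and the at most $w$ values of its variables.

For a positive literal with a derived predicate, it guesses a rule instance with this head and universally picks a body literal. For a negative one it acts dually. Data literals are settled by probes, and $=$ and $<$ are tested directly. There are at most $|P|$ rounds.

The machine cannot store $P$. However, each question it asks about the syntax of $P$ has $O(\log n)$ bits and can be answered from $Q$ in polynomial time. It can therefore be answered in alternating space $O(\log n)$ and time $n^{O(1)}$ [7]. The machine guesses the answer and verifies it on a separate universal branch. This meets the bounds of Definition 2.

**From a rewriting to bounded treewidth.** For a fixed graph $G$, the input of the problem $\mathrm{SUB}_G$ is a graph $X$ on $V(G)\times\{1,\dots,m\}$ whose edges project to edges of $G$. The question is whether one can choose a vertex $(b,i_b)$ for each $b\in V(G)$ so that every edge of $G$ becomes an edge of $X$. Constant-depth circuits for $\mathrm{SUB}_G$ need size $m^{\Omega(\mathrm{tw}(G)/\log\mathrm{tw}(G))}$, with an absolute constant in the exponent ([18]; see also [21, Theorem 13]).

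Let $A$ be a prime witness of $Q\in\mathcal Q$, with Gaifman graph $G$. Given $X$, define a database $D_X$ on the vertices of $X$. It contains $R((b_1,i_1),\dots,(b_r,i_r))$ iff $R(b_1,\dots,b_r)\in A$ and any two of the pairs are equal or adjacent in $X$.

Projection gives $D_X\to A$. As $A$ is prime, $D_X\models Q$ iff $A\to D_X$. A homomorphism $A\to D_X$, followed by projection, is an automorphism of $A$. Precomposing with the inverse of this automorphism brings it into the form $b\mapsto(b,i_b)$. Thus $D_X\models Q$ iff $X$ is a positive instance of $\mathrm{SUB}_G$.

Each fact of $D_X$ is a conjunction of boundedly many input bits. For fixed $Q$ and any fixed order, the rewriting therefore yields constant-depth circuits of size $O(m^{\max(w,a)})$ for $\mathrm{SUB}_G$. So $\mathrm{tw}(G)$ is bounded in terms of $w$ and $a$. This proves (ii).

**The last assertion.** Grohe [14] proved the following. If $\mathcal A$ is a recursively enumerable class of cores of bounded arity and unbounded treewidth, then deciding $A\to B$ for $A\in\mathcal A$, with parameter $|A|$, is W[1]-hard.

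Let $\mathcal A$ consist of the prime witnesses of the queries in $\mathcal Q$. They can be computed from each $Q$ by inspecting the small databases, so $\mathcal A$ is recursively enumerable. Given $A\in\mathcal A$ and $B$, find by enumeration a query $Q\in\mathcal Q$ with prime witness $A$. The direct product $A\times B$ maps to $A$. Hence $A\times B\models Q$ iff $A\to A\times B$, which holds iff $A\to B$.

Evaluating $Q$ on $A\times B$ is thus a fixed-parameter algorithm. So $\mathcal A$ has bounded treewidth unless FPT = W[1]. This completes the proof of Theorem 1. ∎

**Remark 1.** The proof uses only admissibility and closure under homomorphisms. It applies to every ontology language with these properties.

**Remark 2.** A bounded number of answer variables can be handled by marking them with fresh unary data predicates. In the rewriting of the resulting Boolean query, add the answer variables to all derived predicates and replace the marks by equalities.

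**Remark 3.** We do not know whether every admissible class with a sequential polynomial-time algorithm is parallel-tractable. By Theorem 1, a counterexample would be a tractable class without efficient bounded-width rewritings.

## 4 Further Results

### 4.1 Rewritings Without Order

A pure program cannot in general order its input. It can, however, define an ordered database on which $Q$ has the same answer.

**Theorem 2.** *Let $\mathcal Q$ be admissible, parallel-tractable and of bounded treewidth.*

*(a) Pure rewritings of width $O(\log n)$ are computable in polynomial time.*

*(b) If the data arity is at most 2 and the treewidth is at most 1, pure rewritings of constant width are computable in polynomial time.*

**Proof of (a).** Let $k$ bound the treewidth, and put $d=(k+1)(\lfloor\log(a\gamma(n))\rfloor+1)$. In a graph of treewidth at most $k$, removing some $k+1$ or fewer vertices leaves components of at most half the size. Applying this recursively arranges the elements of each prime witness in a rooted forest. Its branches have at most $d$ elements, and the arguments of each fact lie on one branch.

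For $\bar b\in\mathrm{dom}(D)^d$, let $\mathrm{tp}(\bar b)$ be the set of $S$-atoms in $x_1,\dots,x_d$ that $\bar b$ satisfies. For shorter tuples, let
$$\mathrm{tp}(\bar b)=\{\mathrm{tp}(\bar bc):c\in\mathrm{dom}(D)\}.$$
Write $\bar b|j$ for the prefix of length $j$. The *history* of a tuple $\bar b$ of length $i$ is $\eta(\bar b)=(\mathrm{tp}(\bar b|1),\dots,\mathrm{tp}(\bar b|i))$.

The elements of $U$ are the histories of lengths $1,\dots,d$. Its facts are
$$R(\eta(\bar b|j_1),\dots,\eta(\bar b|j_r))\quad\text{for }\bar b\in\mathrm{dom}(D)^d\text{ with }R(b_{j_1},\dots,b_{j_r})\in D.$$

*If $D\models Q$, then $U\models Q$.* Let $f$ map a prime witness to $D$. If $c_1,\dots,c_i$ is the path from a root of its forest to $c_i$, send $c_i$ to $\eta(f(c_1),\dots,f(c_i))$. This is a homomorphism into $U$, since each fact lies on one branch and the image of that branch extends to a $d$-tuple.

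*If $U\models Q$, then $D\models Q$.* We choose a representative tuple for each history, so that representatives of prefixes are prefixes of representatives. Histories of length 1 get arbitrary representatives. Suppose that $\eta(\bar b)$ has the representative $\bar b'$. Since $\mathrm{tp}(\bar b')=\mathrm{tp}(\bar b)$, for each $c$ there is a $c'$ with $\mathrm{tp}(\bar b'c')=\mathrm{tp}(\bar bc)$. So $\bar b'c'$ can represent $\eta(\bar bc)$.

Send each history to the last element of its representative. A $d$-tuple and the representative of its history satisfy the same atoms, so this is a homomorphism $U\to D$.

*Describing $U$.* Order the types of $d$-tuples lexicographically, along a fixed list of the polynomially many atoms. For shorter tuples, put $\tau<\tau'$ if the least element of the symmetric difference of $\tau$ and $\tau'$ lies in $\tau'$.

Let $\mathit{Lt}_i$ and $\mathit{Eq}_i$ compare the types of two $i$-tuples. For $i=d$ they have quantifier-free definitions of polynomial size. For $i<d$, put
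$$\mathit{Lt}_i(\bar x,\bar y):=\exists v\,\Bigl[\neg\exists u\,\mathit{Eq}_{i+1}(\bar xu,\bar yv)\wedge\forall u\,\bigl(\mathit{Lt}_{i+1}(\bar xu,\bar yv)\to\exists v'\,\mathit{Eq}_{i+1}(\bar xu,\bar yv')\bigr)\Bigr],$$
and let $\mathit{Eq}_i(\bar x,\bar y):=\neg\mathit{Lt}_i(\bar x,\bar y)\wedge\neg\mathit{Lt}_i(\bar y,\bar x)$.

Order histories first by length and then lexicographically. Use $d$ tags, with $\nu(i,\bar b)=\eta(\bar b|i)$. Equality and order in $U$ are Boolean combinations of the predicates $\mathit{Eq}_i$ and $\mathit{Lt}_i$. The facts of $U$ are defined by quantifying over one further $d$-tuple. So a pure program of polynomial size and width $O(d)$ describes $U$. Lemma 2, applied to the program built for Theorem 1, proves (a).

**Proof of (b).** Prime witnesses are now forests with at most $r=2\gamma(n)$ elements. Let $e(b,c)$ be the set of $S$-atoms in $x,y$ that $(b,c)$ satisfies. Define
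$$\mathrm{tp}_0(b)=e(b,b),\qquad\mathrm{tp}_{i+1}(b)=\bigl(\mathrm{tp}_i(b),\{(e(b,c),\mathrm{tp}_i(c)):c\in\mathrm{dom}(D)\}\bigr).$$
Compare tuples lexicographically and sets as in (a). This orders the types up to $\mathrm{tp}_r$ by a program of polynomial size and constant width.

The elements of $U$ are the tuples $[j,b,c]=(j,\mathrm{tp}_r(b),e(b,c),\mathrm{tp}_r(c))$ with $j\in\mathbb Z_3$. The element $[j,b,c]$ carries the unary facts and loops of $c$. For all $j,b,c,c'$, the binary facts between $c$ and $c'$ are copied, with their directions, to $[j,b,c]$ and $[j+1,c,c']$. Ordered lexicographically, $U$ is described in constant width, with three tags and $d=2$.

By Lemmas 1 and 2, it remains to show that a forest $A$ with at most $r$ elements maps to $D$ iff it maps to $U$. Root the trees of $A$.

Given $f:A\to D$, send a node $x$ of depth $j$ with parent $x'$ to $[j\bmod3,f(x'),f(x)]$, taking $x'=x$ for roots. This is a homomorphism.

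For the converse, call $\mathrm{tp}_r(c)$ the type of $[j,b,c]$. If $u,u'\in\mathrm{dom}(U)$ are equal or adjacent, then there are $b,c\in\mathrm{dom}(D)$ of the same respective types such that $u\mapsto b$, $u'\mapsto c$ preserves all facts on $\{u,u'\}$. For $u=u'$, take $b=c$. Otherwise the tags are $j$ and $j+1$ for a unique $j$, and the element with tag $j+1$ records both types and all facts between the two.

Given $g:A\to U$, we define $f:A\to D$ downwards. We maintain that, at depth $j$, the value $\mathrm{tp}_{r-j}(f(x))$ is the one determined by the type of $g(x)$. For a root, choose any such element. For a child $y$ of $x$, take $b,c$ as above for $g(x),g(y)$. Since $\mathrm{tp}_{r-j}(f(x))=\mathrm{tp}_{r-j}(b)$, some $c'$ satisfies
$$e(f(x),c')=e(b,c)\quad\text{and}\quad\mathrm{tp}_{r-j-1}(c')=\mathrm{tp}_{r-j-1}(c).$$
Put $f(y)=c'$. Then $f$ preserves all facts. ∎

### 4.2 DL-Lite

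**Corollary 1.** *Let $\mathcal Q$ be any class of tree-shaped Boolean conjunctive queries under ontologies of positive DL-Lite$_{\mathcal R}$ inclusions. Then $\mathcal Q$ has polynomial-time computable pure rewritings of bounded width iff it is parallel-tractable.*

**Proof.** The inclusions are linear tgds of arity at most 2, so $\mathcal Q$ is admissible. By the tree-witness rewriting [6], each query is equivalent to a union of conjunctive queries obtained from $q$ by contracting connected subqueries, replacing or reversing atoms, and attaching pendant atoms. These are forests, so by Lemma 1(a) the prime witnesses are forests. Apply Theorems 2(b) and 1. ∎

### 4.3 Logarithmic Width Is Necessary Without Order

The *nonuniform Exponential Time Hypothesis* (ETH) states that, for some $\delta>0$, satisfiability of 3-CNFs in $v$ variables has no circuits of size $O(2^{\delta v})$.

**Theorem 3.** *There is an admissible class of treewidth at most 2, with the PWP and with combined complexity in NC, for which the following holds under nonuniform ETH. For some $\varepsilon>0$ and infinitely many of its queries, every pure rewriting has width at least $\varepsilon\log n$ or size at least $2^{n^\varepsilon}$.*

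**Proof.** The query will ask whether the database contains a pattern that encodes a satisfying assignment. Unless the query is true for a simple reason, only a large database can contain many patterns, so an algorithm has time to list them. Yet one highly symmetric database contains them all, and a pure program gains nothing from its size.

**The queries.** For $h\ge1$, let $\ell=2^h$, $v=h\ell$ and $\Delta=4h(v+1)$. Take Boolean variables $Z_{ij}$ for $1\le i\le h$ and $1\le j\le\ell$. The data schema has binary predicates $L^0_{ij}$ and $L^1_{ij}$, said to be of *level* $i$. It also has unary predicates $\mathit{Root}$ and $\mathit{Off}_C$, for every clause $C$ of three literals.

A pair $(x,y)$ *spells* $u\in\{0,1\}^\ell$ at level $i$ if $L^{u[j]}_{ij}(x,y)$ holds for all $j$. Every element $x$ *realizes* the empty sequence, with *support* $\{x\}$. It realizes $(u_1,\dots,u_i)$ if, for some $y$, both $x$ and $y$ realize $(u_1,\dots,u_{i-1})$ and $(x,y)$ spells $u_i$ at level $i$. The support of this realization is the union of the two supports.

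Let $\mathrm{dist}_i$ be the distance in the undirected graph formed by the facts of levels below $i$. A *conflict* is a pair of facts $L^0_{ij}(x,y)$ and $L^1_{ij}(x',y')$ with $\mathrm{dist}_i(x,x')\le\Delta$ and $\mathrm{dist}_i(y,y')\le\Delta$.

The query $Q_h$ holds in $D$ iff one of the following is true:

- $D$ has a conflict;
- some $x$ with $\mathit{Root}(x)$ realizes a sequence $(u_1,\dots,u_h)$ such that the assignment $Z_{ij}\mapsto u_i[j]$ satisfies every clause $C$ with $\mathit{Off}_C(x)\notin D$.

To express this, take $q=\exists x\,\mathit{Goal}(x)$ and the following tgds.

1. $\mathit{Root}(x)\to T^1(x)$ and $\mathit{Root}(x)\to\exists z\,T^0(z)$. In the chase, $T^0$ and $T^1$ are disjoint and serve as truth values.
2. $L^b_{ij}(x,y),T^b(z)\to M_{ij}(x,y,z)$.
3. For each clause $C$ and all values $b_1,b_2,b_3$ for the variables of its literals, the rule $\mathit{Root}(x),T^{b_1}(z_1),T^{b_2}(z_2),T^{b_3}(z_3)\to\mathit{Ok}_C(x,z_1,z_2,z_3)$. If the values falsify $C$, then $\mathit{Off}_C(x)$ is added to the body.
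4. One rule derives $\mathit{Goal}(x)$ from $\pi_h(x)$ and all atoms $\mathit{Ok}_C$, each applied to $x$ and the appropriate variables $z_{ij}$. Here $\pi_0$ is empty and $\pi_i(x)=\pi_{i-1}(x)\wedge\pi_{i-1}(y)\wedge\bigwedge_jM_{ij}(x,y,z_{ij})$, with a fresh $y$ at each use.
5. Linear rules derive $E_i(x,y)$ and $E_i(y,x)$ from each fact on $(x,y)$ of level below $i$, and $E_i(x,x)$ for each $x$ in an $L$-fact. For each $i,j$, one rule derives *Goal* from a conflict, written with two $E_i$-paths of length $\Delta$.

The size is $n=2^{\Theta(h)}$. Derivations have depth at most three, so the PWP holds. Every database satisfying $Q_h$ receives a homomorphism from one that satisfies $Q_h$ and whose Gaifman graph is a tree or a cycle. By Lemma 1(a), the treewidth is at most 2.

**Few sequences are realized.** We claim that a conflict-free database realizes at most $4^iN^2$ sequences of length $i$. This is trivial if $N>2^v$, so assume $N\le2^v$.

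For $X\subseteq\mathrm{dom}(D)$, let $g_i(X)$ count the sequences of length $i$ that have a realization with support in $X$. We show by induction that $g_i(X)\le4^i|X|^2$. The case $i=0$ is clear.

For the induction step, cover $X$ by *clusters* as follows. Start with $Y=X$. While $Y$ is nonempty, pick $y\in Y$ and let
$$B_\rho=\{y'\in Y:\mathrm{dist}_i(y,y')\le2h\rho\}.$$
Take the least $\rho\ge0$ with $|B_{\rho+1}|\le2|B_\rho|$. Then $|B_\rho|\ge2^\rho$, so $\rho\le v$. Declare $B_{\rho+1}$ a cluster and remove $B_\rho$ from $Y$.

The clusters $X_1,X_2,\dots$ have $\mathrm{dist}_i$-diameter at most $\Delta$, and their sizes sum to at most $2|X|$. Every nonempty subset of $X$ of diameter at most $2h$ lies in the cluster created when one of its elements is first removed. This applies to the support of any realization of length $i-1$ in $X$, since the support is within distance $i-1$ of the realizing element.

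Hence, when $(u_1,\dots,u_i)$ is realized in $X$, the two supports for $(u_1,\dots,u_{i-1})$ lie in clusters $X_s$ and $X_t$. The pair $(s,t)$ determines $u_i$, since two different words would give a conflict. Therefore
$$g_i(X)\le\sum_{s,t}\min\{g_{i-1}(X_s),g_{i-1}(X_t)\}\le4^{i-1}\sum_{s,t}|X_s||X_t|\le4^i|X|^2.$$

**An NC algorithm.** First test for a conflict, using Boolean matrix powering. If there is none, each pair spells at most one word per level. For $i=1,\dots,h$, compute the table of all pairs consisting of an element and a sequence of length $i$ that it realizes.

By the claim, each table has at most $\ell^2N^3$ rows. It arises from the previous table by joins and duplicate elimination, which are in NC, and there are $h=O(\log n)$ rounds. Finally, test all rows against the clauses in parallel.

**The symmetric database.** For a set $F$ of clauses, let $D_F$ have the domain $(\{0,1\}^\ell)^h$. It contains $L^b_{ij}(x,y)$ iff $x$ and $y$ agree in all coordinates above $i$ and bit $j$ of $x_i\oplus y_i$ is $b$. The predicate *Root* holds everywhere. The predicate $\mathit{Off}_C$ holds everywhere if $C\notin F$, and nowhere otherwise.

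Facts of levels below $i$ preserve coordinate $i$, so there is no conflict. By induction, every element realizes every sequence. Hence $D_F\models Q_h$ iff $F$ is satisfiable.

Consider the following permutations. Fix $i\le h+1$ and values for the coordinates $i,\dots,h$. Add a fixed vector, modulo 2, to the first $i-1$ coordinates of the elements with these values, and leave all other elements unchanged. Facts of level at least $i$ do not depend on the altered coordinates. Facts of lower level only join elements that are moved in the same way. So these permutations generate a group $\Gamma$ of automorphisms common to all $D_F$.

The group $\Gamma$ has at most $(w(h+1)2^\ell)^w$ orbits on $w$-tuples. To see this, normalize the entries from left to right, moving the first to zero. For a later entry $x$, let $i\ge0$ be least such that some earlier entry agrees with $x$ above coordinate $i$. If $i=0$, then $x$ equals that entry. Otherwise no earlier entry agrees with $x$ on the coordinates $i,\dots,h$. A generator then clears the first $i-1$ coordinates of $x$ and fixes all earlier entries. Afterwards $x$ is determined by an earlier position, the number $i$ and the word $x_i$.

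Let $P$ be a pure rewriting of $Q_h$ of width $w\le h$. On $D_F$, the truth value of each ground atom is invariant under $\Gamma$. Build a circuit with one conjunction for each orbit of ground rule instances, one disjunction for each orbit of their heads, and negations where needed. Its inputs say which clauses belong to $F$. It decides satisfiability, and since $w(h+1)\le2^\ell$, its size is $O(|P|\,2^{2w\ell})$.

Let $\delta\le1$ be as in nonuniform ETH, and put $\beta=\delta/12$. Suppose that for all large $h$ there is a pure rewriting with $w\le\beta h$ and $|P|\le2^{\beta v}$. The circuits then have size $O(2^{3\beta v})$. Consecutive values of $v=h2^h$ differ by a factor of at most 4, so padding gives circuits of size $O(2^{\delta v})$ for every $v$. This contradicts the hypothesis. Since $h=\Theta(\log n)$ and $v=n^{\Theta(1)}$, the theorem follows. ∎

Theorem 3 concerns width. It does not cover aggregate functions, or wide programs whose intermediate results happen to be small.

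### 4.4 Negation Is Necessary

The next bound concerns the actual cost of bottom-up evaluation. A *positive rewriting* is a Datalog program, possibly recursive, that negates no data predicate and no derived predicate. It may use finitely many extra constants, and arbitrary built-in relations that do not depend on the facts of $D$. Examples are inequality, order and the numerical domain of [13]. Its *cost* on $D$ is its size times the number of ground rule instances whose bodies become true.

**Theorem 4.** *There is an admissible class, with linear tgds of arity at most 3 and with combined complexity in NC, that has polynomial-time computable pure rewritings of constant width, but for which every positive rewriting has cost $2^{n^{\Omega(1)}}$ on some one-element database.*

**Proof.** Let $E$ be the set of the $2v^3$ equations $X_i\oplus X_j\oplus X_k=b$ in $v$ variables. Let $f:\{0,1\}^E\to\{0,1\}$ say that a given subset of $E$ is unsolvable. Göös et al. [11] proved that monotone circuits for $f$ have size $2^{v^{\Omega(1)}}$.

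The data predicates are the unary symbols *Root* and $A_e$, for $e\in E$. The tgds are
$$\mathit{Root}(x)\to\exists o\,F(x,o),\qquad A_e(x)\to\mathit{Ok}_e(x),\qquad F(x,o)\to\mathit{Ok}_e(o),$$
and four rules that derive $\mathit{Xor}(o,o,o)$, $\mathit{Xor}(o,x,x)$, $\mathit{Xor}(x,o,x)$ and $\mathit{Xor}(x,x,o)$ from $F(x,o)$. Thus $x$ plays the role of 1, and $o$ that of 0.

The conjunctive query contains $F(x,o)$ and all atoms $\mathit{Ok}_e(y_e)$. It also contains chains of *Xor*-atoms, each starting from $o$, which state the following:

- for each $i$, the $y_e$ such that $X_i$ occurs an odd number of times in $e$ sum to $o$;
- the $y_e$ such that $e$ has right-hand side 1 sum to $x$.

The size $n$ is polynomial in $v$. Every $y_e$ occurs in a chain, and the chains force all values into $\{x,o\}$. The choice $y_e=x$ requires $A_e(x)$. A match therefore selects equations available at $x$ that sum to $0=1$. So the query holds iff the system $\{e:A_e(x)\in D\}$ is unsolvable for some $x$ in *Root*.

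This test is in NC [19], and the prime witnesses have one element. Theorem 2(b) gives the pure rewritings.

Now let $P$ be a positive rewriting. For $E'\subseteq E$, let $D_{E'}=\{\mathit{Root}(c)\}\cup\{A_e(c):e\in E'\}$. Let $W$ be the number of rule instances whose bodies become true on $D_E$. By monotonicity, no other instance fires on any $D_{E'}$, and evaluation ends within $W$ rounds. Unrolling these rounds gives a monotone circuit for $f$ of size $O(|P|W^2)$. Hence $|P|\,W\ge2^{n^{\Omega(1)}}$. ∎

With $m$ extra constants and width $w$, we have $W\le|P|(m+1)^w$. If $|P|$ and $m$ are polynomial, this forces $w=n^{\Omega(1)}$.

## 5 Related Work on Query Rewriting

The polynomial rewriting of Gottlob and Schwentick [13] was followed by an extensive study of rewriting size. Kikot et al. [16] proved exponential lower bounds for negation-free rewritings without extra constants, using monotone circuits. Gottlob et al. [12] compared rewritings with and without such constants. Bienvenu et al. [6] classified both succinctness and combined complexity for OWL 2 QL, by ontology depth and query shape.

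The closest earlier work is [5]. It gives bounded-width rewritings for three OWL 2 QL classes and matches their NL or LOGCFL complexity. For those classes its rewritings are better than ours, as they use neither negation nor order. Theorem 1 characterizes all admissible classes with efficient bounded-width rewritings, and Theorem 4 shows that negation-free constructions cannot reach all of them.

Grohe's treewidth characterization [14] was extended to existential positive queries by Chen [8], and to description logic ontologies by Barceló et al. [3]. Those characterizations concern the existence of algorithms. Our proof of the last assertion of Theorem 1 is their argument in our setting. The unconditional treewidth bound adapts Rossman's reduction from colored subgraph isomorphism [21].

The correspondence between iterated first-order formulas and parallel time is due to Immerman [15]. There, the number of iterations grows with the database. Separating small from large inputs is a familiar device in parameterized descriptive complexity [10]. What is new in Theorem 1 is a single program of size polynomial in the query that serves databases of all sizes. It is obtained by storing a witness in the style of [13] in one database element.

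The definable ordering of types in Theorem 2 follows Abiteboul and Vianu [1], and the database of histories is a relative of Rossman's bounded-treedepth cores [20]. The clustering in Theorem 3 is the region growing of Awerbuch and Peleg [2]. The design of that example was suggested by lower bounds for universal trees [9].

Theorem 4 combines the one-element databases of [16] with the monotone lower bound of [11]. Berkholz and Chen [4] have also used monotone circuits, to bound the cost of reducing the number of variables in positive formulas.
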